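# Learning rate of multiple kernel learning with overlapping kernels: Convex regularization versus greedy covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast rates known for sparse multiple kernel learning (MKL) with $\ell_1$ and elastic-net regularizations rest on a restricted eigenvalue condition. This condition fails once an active kernel space shares a nonzero function with another candidate. We study kernels that overlap arbitrarily but have common eigenfunctions, as translation-invariant kernels do. If the eigenvalues decay as $j^{-1/s}$ and the truth has smoothness $q$, the best worst-case rate of both regularizations is $n^{-\gamma}$ up to logarithms, where $\gamma=2/(3+\min\{2s,1\}/(1+q))$. This is polynomially slower than the minimax rate. We then give a polynomial-time greedy method that attains the minimax rate on every $\ell_p$-mixed-norm ball with no logarithmic loss. It uses $O(d\log n)$ kernels for a truth with $d$ components, and this order is necessary unless NP = RP.

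## 1. Introduction

Multiple kernel learning (MKL) fits a sum of functions drawn from $M$ reproducing kernel Hilbert spaces (RKHSs) [Lanckriet et al. (2004), Bach, Lanckriet and Jordan (2004)]. For a truth with only $d$ nonzero components, fast rates were obtained by Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010) and Tan and Zhang (2019). Suzuki and Sugiyama (2013) brought the smoothness $q\in[0,1]$ of the truth into this analysis. For kernels of complexity $s\in(0,1)$ and components of bounded norm, their elastic-net MKL attains
$$
d\,n^{-1/(1+\tilde s)}+\frac{d\log M}{n},\qquad \tilde s=\frac{s}{1+q}.
$$
They also gave a minimax lower bound on each $\ell_p$-mixed-norm ball.

All these upper bounds require the RKHSs to be well separated in $L_2$. That is reasonable for additive models. It is false for the standard MKL dictionary of Gaussian or Matérn kernels with different bandwidths or metrics, whose RKHSs have many functions in common. Such kernels have a different useful property: on a torus, the Fourier basis diagonalizes all of them.

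In this paper, we ask whether a common eigenbasis can replace separation. The answer depends on the estimator. For components of bounded norm, we obtain the rates
$$
d\Big(\frac{\log(Mn)}{n}\Big)^{\gamma},\qquad \gamma=\frac{2}{3+\min\{2s,1\}/(1+q)}\qquad\text{($L_1$-MKL)},
$$
$$
d\,n^{-1/(1+\tilde s)}+\frac{d\log(eM/d)}{n}\qquad\text{(greedy MKL)}.
$$

The paper makes three contributions.

(a) We show that $L_1$-MKL attains the exponent $\gamma$ however much the kernels overlap. This improves on the exponent $1/2$ known without separation, unless $q=0$ and $s\ge1/2$.

(b) We show that $\gamma$ is sharp. A single dictionary and truth defeat all choices of the three elastic-net parameters at once. Thus neither the $\ell_2$-term nor cross-validation restores the minimax rate.

(c) We construct a polynomial-time estimator whose risk matches the lower bound of Suzuki and Sugiyama (2013) up to a constant, for all $p\in[1,\infty]$ and $q\in[0,1]$. We also determine the order of the number of kernels that such an estimator must use.

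Table 1 places these results beside earlier ones.

**Table 1.** *Rates for $d$ active components of bounded norm*

| | Method | Condition on the dictionary | Rate |
|---|---|---|---|
| Suzuki and Sugiyama (2013) | elastic-net | restricted eigenvalue | $dn^{-1/(1+\tilde s)}+d\log(M)/n$ |
| Cortes et al. (2010) | $\ell_1$ | none | $d\sqrt{\log(M)/n}$ |
| Suzuki (2012) | averaging over all subsets | none | $dn^{-1/(1+s)}+d\log(eM/d)/n$ |
| Theorems 2 and 3 | $\ell_1$, elastic-net | common orthonormal features | $d(\log(Mn)/n)^\gamma$, sharp exponent |
| Corollary 5 | greedy | common features | $dn^{-1/(1+\tilde s)}+d\log(eM/d)/n$ |

## 2. Preliminaries

### 2.1. Formulation

We observe $n\ge3$ i.i.d. pairs with $y_i=f^*(x_i)+\varepsilon_i$ and $x_i\sim\Pi$. The kernels $k_1,\dots,k_M$ have RKHSs $\mathcal H_m$ and integral operators $T_m$ on $L_2(\Pi)$. We write $\|\cdot\|$ for the $L_2(\Pi)$-norm of a function, the Euclidean norm of a vector and the operator norm of a matrix. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$.

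Following Suzuki and Sugiyama (2013), let $\hat f=\sum_m\hat f_m$, where $(\hat f_m)$ minimizes
$$
\Big\|y-\sum_{m=1}^M f_m\Big\|_n^2+\sum_{m=1}^M\big(\lambda_1\|f_m\|_n+\lambda_2\|f_m\|_{\mathcal H_m}+\lambda_3\|f_m\|_{\mathcal H_m}^2\big).\tag{1}
$$
This is *$L_1$-MKL* if $\lambda_3=0$ and *elastic-net MKL* if $\lambda_3>0$.

### 2.2. Notation and assumptions

**Assumption 1 (Basic assumptions).** We have $f^*=\sum_{m\in I_0}f_m^*$ with $f_m^*\in\mathcal H_m\setminus\{0\}$ and $|I_0|\le d$, where $1\le d\le M$. The noise satisfies $\mathrm E[e^{u\varepsilon_i}\mid x_i]\le e^{u^2/2}$ for all real $u$.

After rescaling, this covers both bounded and Gaussian noise.

**Assumption 2 (Convolution assumption).** For some $q\in[0,1]$, $f_m^*=T_m^{q/2}g_m^*$ with $g_m^*\in\mathcal H_m$. We put $r_m=\|g_m^*\|_{\mathcal H_m}$.

The set of such truths with $\|(r_m)\|_{\ell_p}\le R$ is the mixed-norm ball $\mathcal H_{\ell_p}^{d,q}(R)$. The next assumption takes the place of the restricted eigenvalue condition.

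**Assumption 3 (Common feature assumption).** There are countably many functions $\phi_j$, with $\|\phi_j\|_\infty\le B$, such that
$$
k_m(x,x')=\sum_j a_{jm}\phi_j(x)\phi_j(x'),\qquad 0\le a_{jm}\le1 .
$$
Moreover, $f_\theta:=\sum_j\theta_j\phi_j$ satisfies $\kappa^{-1}\|\theta\|^2\le\|f_\theta\|^2\le\kappa\|\theta\|^2$ for all $\theta\in\ell_2$.

Normalized continuous translation-invariant kernels on a torus satisfy this assumption with the trigonometric system and $B=\sqrt2$. On a cube $\{\pm1\}^D$ they satisfy it with the Walsh system and $B=1$. In both cases it suffices that $\Pi$ has a density between $1/\kappa$ and $\kappa$. If $\kappa=1$, the $\phi_j$ are eigenfunctions of every $T_m$.

Sort the positive weights of $k_m$ in decreasing order, and let $\rho_m(j)$ be the position of $j$ in this list. Set $\rho_m(j)=\infty$ if $a_{jm}=0$. The orderings of different kernels may be unrelated.

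**Assumption 4 (Spectral assumption).** For some $s\in(0,1)$ and $c_0$, we have $a_{jm}\le c_0\,\rho_m(j)^{-1/s}$ for all $j,m$.

Suppose an active kernel $m$ shares a feature $\phi_j$ with another kernel $m'$. The components $f_m=\phi_j$ and $f_{m'}=-\phi_j$ then sum to zero. Hence the restricted eigenvalue $\beta_b$ of Suzuki and Sugiyama (2013) vanishes for every $b\ge1$, and their upper bounds do not apply.

Below, $C,c>0$ are constants depending only on $s,q,c_0,B,\kappa$, which may change from line to line. We write
$$
s_0=\min\{s,\tfrac12\},\qquad \gamma=\frac{2}{3+2s_0/(1+q)}\in[\tfrac12,\tfrac23),\qquad L=\log(Mn).
$$
Under Assumption 3, $\|f_\theta\|_{\mathcal H_m}^2=\sum_j\theta_j^2/a_{jm}$, with $0/0=0$. Let $\theta^*_{jm}$ be the coefficients of $f_m^*$, and let $\theta_j^*=\sum_m\theta^*_{jm}$.

**Lemma 1.** *Under Assumptions 2–4, for all $t>0$ and all $m$,*
$$
\sum_j\min\{1,a_{jm}/t\}\le Ct^{-s},\qquad \sum_j(\theta_{jm}^*)^2/a_{jm}^{1+q}\le\kappa^qr_m^2 .
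$$

The proof is in Appendix A.

## 3. Convergence rate analysis

### 3.1. The convergence rate of $L_1$-MKL

**Theorem 2 (Convergence rate under arbitrary overlap).** *Suppose Assumptions 1–4 hold with $\kappa=1$, and $\sum_m r_m^2\le d$. Put $\delta^2=(L/n)^\gamma$ and $t=\delta^{2/(1+q)}$. For a suitable constant $C_0$, set*
$$
\lambda_2=C_0\delta\sqrt t,\qquad \lambda_1=\begin{cases}C_0\delta,&s\le1/2,\\ \lambda_2,&s>1/2,\end{cases}\qquad\lambda_3=0 .
$$
*If $d\delta^2\log^3n\le c$, then for every $\eta\in(0,1)$, with probability at least $1-\eta-C/n$,*
$$
\|\hat f-f^*\|^2\le\frac{C}{\eta}\,d\Big(\frac{\log(Mn)}{n}\Big)^{\gamma}.
$$

The proof is in Appendix B. The individual components are not identifiable, so the proof does not bound $\hat f_m-f_m^*$. It removes from each fitted component the features that matter little to the active kernels, and measures the resulting decrease of the penalty.

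There are two regimes.

(i) ($s\le1/2$). The rate is $n^{-1/(1+\tilde s+1/2)}$. Overlap acts as if it added $1/2$ to the complexity $\tilde s$.

(ii) ($s\ge1/2$). The rate is $n^{-(2+2q)/(4+3q)}$ and no longer depends on $s$. It improves from $n^{-1/2}$ at $q=0$ to $n^{-4/7}$ at $q=1$.

### 3.2. A lower bound for $L_1$-MKL and elastic-net MKL

**Theorem 3.** *Fix $s\in(0,1)$ and $q\in[0,1]$. For every large $n$, there are $M\le n$ translation-invariant kernels on a cube $\{\pm1\}^D$, with $k_m(x,x)\le1$, and a truth with $d\le C\log n$ and $\max_m r_m\le1$, with the following properties. For uniform $\Pi$ and standard Gaussian noise, Assumptions 1–4 hold with $B=\kappa=1$ and $c_0=4^{1/s}$. With probability tending to one,*
$$
\|\hat f-f^*\|^2\ge\frac{c\,n^{-\gamma}}{\log n}
$$
*simultaneously for all $\lambda_1,\lambda_2,\lambda_3\ge0$ and all minimizers of (1).*

The proof is in Appendix C. Since the bound is simultaneous, it covers any rule for choosing the parameters, including one that knows $f^*$. Theorems 2 and 3 therefore identify $\gamma$ as the exact worst-case exponent of the family (1). Since $2(s-s_0)<1$, we always have $\gamma<1/(1+\tilde s)$.

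The following heuristic explains the exponent when $s\le1/2$. Squared bias $\delta^2$ permits $\lambda_1$ of order at most $\delta$. A signal of unit size can be divided among many overlapping kernels at no extra penalty, and a kernel holding a share larger than $\lambda_1$ hardly shrinks its other coordinates. So about $1/\delta$ kernels can each fit the noise in $t^{-s}=\delta^{-2\tilde s}$ directions. Balancing $\delta^2$ against $\delta^{-1-2\tilde s}/n$ gives $\gamma$.

## 4. A minimax optimal greedy method

We now allow any fixed $\kappa$. The method has two integer parameters, $d$ and a budget $N$. Put $\ell=N/(2d)$. For $m\le M$ and $1\le J\le N$, define
$$
G_{m,J}=\{j:\rho_m(j)\le J\},
$$
and assign the cost $J+\ell$ to the pair $(m,J)$. For a vector $z$ and a set $U$, $z_U$ denotes $z$ with the entries outside $U$ set to zero.

Let $A$ be a large integer constant and $T=\lceil A\log n\rceil$. Take disjoint batches of the sample, of sizes
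$$
n_k=\Big\lfloor\frac n4\Big(\frac1T+\frac1{(T-k+1)^2}\Big)\Big\rfloor,\qquad k=1,\dots,T .
$$
Starting from $\theta=0$, perform the following steps for $k=1,\dots,T$.

1. On batch $k$, compute $z_j=n_k^{-1}\sum_i(y_i-f_\theta(x_i))\phi_j(x_i)$ for $j\in\bigcup_mG_{m,N}$.
2. Set $U=\operatorname{supp}\theta$. Among the pairs not yet picked in this round, pick one maximizing $\|z_{G_{m,J}\setminus U}\|^2/(J+\ell)$, and add $G_{m,J}$ to $U$. Repeat until the picked pairs have total cost at least $N$.
3. Replace $\theta$ by $\theta+z_U/\kappa$, and keep only its $AN$ entries of largest absolute value.

We call the final function $\hat f_{\rm gr}=f_\theta$ *greedy MKL*. Given the first $N$ features of each kernel, it is computed in time polynomial in $M$, $N$ and $n$.

**Theorem 4.** *Suppose Assumptions 1–4 hold. There is a constant $A$ such that, if*
$$
N\ge2\max\Big\{\frac1{1-\tilde s}\sum_{m\in I_0}(nr_m^2)^{\tilde s/(1+\tilde s)},\ d\log\frac{eM}d\Big\}\quad\text{and}\quad NL\log n\le cn,\tag{2}
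$$
*then $\mathrm E\|\hat f_{\rm gr}-f^*\|^2\le CN/n$. Moreover, $\hat f_{\rm gr}$ lies in the sum of at most $2dT$ of the spaces $\mathcal H_m$.*

The proof is in Appendix D. Each round reduces the error by only a constant factor, so about $\log n$ rounds are needed. Two features keep this logarithm out of the risk. On a fresh batch, the coordinates inherited from earlier rounds cost only their number, however they were selected. Step 3 keeps that number of order $N$.

**Corollary 5.** *Suppose Assumptions 1–4 hold. For $1\le p\le\infty$, let*
$$
\Psi=d^{1-\frac{2\tilde s}{p(1+\tilde s)}}\,n^{-\frac1{1+\tilde s}}R^{\frac{2\tilde s}{1+\tilde s}}+\frac{d\log(eM/d)}n .
$$
*If $\Psi L\log n\le c$, then greedy MKL with $N=\lceil2n\Psi/(1-\tilde s)\rceil$ satisfies*
$$
\sup_{f^*\in\mathcal H_{\ell_p}^{d,q}(R)}\mathrm E\|\hat f_{\rm gr}-f^*\|^2\le C\Psi .
$$

*Proof.* With $a=2\tilde s/(1+\tilde s)<1$, Hölder's inequality gives $\sum_{m\in I_0} r_m^a\le d^{1-a/p}R^a$. Hence (2) holds. ∎

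Theorem 4 of Suzuki and Sugiyama (2013) bounds the minimax risk below by a multiple of $\Psi$ when $d\le M/4$ and $R\ge d^{1/p}\sqrt{\log(M/d)/n}$. It concerns additive models with independent coordinates, Gaussian noise and eigenvalues of exact order $j^{-1/s}$. Additive models built from a periodic Sobolev kernel are of this type and satisfy our assumptions. Thus Corollary 5 cannot be improved over our class of dictionaries, and overlap does not change the order of the worst-case risk.

## 5. Comparison with existing bounds

Without a condition on the dictionary, the known rate for $\ell_1$-regularized MKL is of order $n^{-1/2}$ [Cortes, Mohri and Rostamizadeh (2010), Tan and Zhang (2019)]. Dalalyan, Hebiri and Lederer (2017) showed that the Lasso can be this slow for every tuning parameter when the features are correlated. Theorem 3 has the same form as their result, but its features are independent and the loss comes from overlap alone. Suzuki (2012) obtained a fast rate without separation using a Bayesian estimator, which averages over all subsets of the kernels.

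Under Assumption 3, $L_1$-MKL is a weighted, doubly penalized version of the latent group Lasso of Jacob, Obozinski and Vert (2009). Percival (2012) bounded the error of that estimator through a restricted eigenvalue that deteriorates with the overlap. To our knowledge, its exact exponent under unrestricted overlap has not been determined before.

The ingredients of greedy MKL have clear precedents:

- Selecting blocks by gain per unit cost is due, in structured sparsity, to Huang, Zhang and Metaxas (2011).
- Hegde, Indyk and Schmidt (2015) and Jain, Rao and Dhillon (2016) combined approximate projections with hard thresholding.
- The enlarged sparsity level in step 3 follows Jain, Tewari and Kar (2014).
- Fresh batches are a standard device; see Jain, Netrapalli and Sanghavi (2013).
- Comparing a greedy cover with a fractional one goes back to Lovász (1975) and Chvátal (1979). Obozinski and Bach (2012) related fractional covers to group penalties.

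For arbitrary overlapping groups, the guarantees of Huang, Zhang and Metaxas and of Jain, Rao and Dhillon enlarge the selected model by a logarithmic factor, and this factor enters the risk. Sparse regression on the individual features pays a logarithm for every coefficient. Theorem 4 removes both losses. Its gain over these methods is logarithmic, while its gain over (1) is polynomial.

## 6. Discussion about sparsity of the estimator

Greedy MKL may use $O(d\log n)$ kernels although $d$ suffice to represent the truth. We show that this is forced by computation, even at a much lower accuracy. The reduction is of the kind used by Natarajan (1995). For a set $G$ of coordinates of a cube, write
$$
k_{G,a}(x,x')=a\sum_{j\in G}x_jx_j' .
$$

**Theorem 6.** *Fix $s$ and $q$. Consider problems with $M\le n^{1/4}$ kernels of the form $k_{G,a}$, uniform $\Pi$ and $\max_mr_m\le1$, satisfying Assumptions 1–4 with $c_0=1$. There is $c_1>0$ such that, unless NP = RP, no randomized polynomial-time algorithm does the following on all these problems: given the kernels, $d$ and the sample, it returns with probability $2/3$ at most $c_1d\log n$ kernels whose RKHSs span a function $f$ with $\|f-f^*\|^2\le dn^{-1/4}$.*

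*Proof.* For every $\alpha>0$, it is NP-hard to approximate set cover within $(1-\alpha)\log V$, where $V$ is the size of the instance [Dinur and Steurer (2014)]. Take an instance with sets $G_1,\dots,G_M\subset\{1,\dots,D\}$, so that $M,D\le V$. Put
$$
\nu=\lceil1/s\rceil,\qquad k_m=k_{G_m,V^{-\nu}},\qquad f^*(x)=V^{-\nu-1}\sum_{j\le D}x_j,\qquad n=V^{8\nu+16}.
$$
A sample with random-sign noise can be generated without knowing a cover. If $d$ sets form a cover, assign each coordinate to one of them. This represents $f^*$ with $r_m^2\le V\cdot V^{-2\nu-2}V^{\nu(1+q)}\le1$.

An uncovered coordinate contributes $V^{-2\nu-2}>dn^{-1/4}$ to the squared error. A successful output is therefore a cover, of size at most $c_1(8\nu+16)d\log V$. Take $c_1=1/(16\nu+32)$, run the algorithm for every $d\le M$, and keep the smallest valid cover. This is a randomized $\frac12\log V$-approximation, which implies NP = RP. ∎

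## 7. Conclusion

For kernels with common eigenfunctions, $L_1$-MKL and elastic-net MKL have the same worst-case exponent $\gamma$, which is smaller than the minimax exponent. Greedy covering attains the minimax rate in polynomial time, at the price of a logarithmic increase in the number of kernels.

Three points remain open. Theorem 2 requires $\kappa=1$. Theorem 3 settles the exponent of $n$, but not the logarithms or the dependence on $d$. The upper bounds use parameters that depend on the class of the truth, and we have not analyzed their data-driven selection.

## Appendix A. Tools and proof of Lemma 1

We use the following results, in which $w>0$ is arbitrary.

**(T1)** [Hsu, Kakade and Zhang (2012)]. If $\varepsilon\in\mathbb R^n$ has independent entries with $\mathrm Ee^{u\varepsilon_i}\le e^{u^2/2}$ for all $u$, and $Q\succeq0$, then $\varepsilon^\top Q\varepsilon\le2\operatorname{tr}Q+3\|Q\|w$ with probability at least $1-e^{-w}$.

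**(T2)** [Matrix Bernstein inequality; Tropp (2012)]. Let $\psi_i\in\mathbb R^p$ be i.i.d. with $\|\psi_i\|^2\le K$ and $\mathrm E\psi_i\psi_i^\top=\Sigma$. With probability at least $1-2pe^{-w}$,
$$
\Big\|\frac1n\sum_i\psi_i\psi_i^\top-\Sigma\Big\|\le C\Big(\sqrt{\|\Sigma\|Kw/n}+Kw/n\Big).
$$

**(T3)** [Srebro, Sridharan and Tewari (2010), Theorem 1, for the loss $f(x)^2$]. Let $\mathcal F$ be a class of functions bounded by $b$, and let $\mathcal R=\sup_{x_1,\dots,x_n}\mathrm E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(x_i)|$, where the $\sigma_i$ are independent signs. With probability at least $1-e^{-w}$, every $f\in\mathcal F$ satisfies
$$
\|f\|^2\le2\|f\|_n^2+C(\mathcal R^2\log^3n+b^2w/n).
$$

**(T4)** [Vershynin (2018), Theorem 4.6.1]. If $p+w\le n$, the second-moment matrix $\hat\Sigma$ of $n$ independent uniform points of $\{\pm1\}^p$ satisfies $\|\hat\Sigma-I\|\le C\sqrt{(p+w)/n}$ with probability at least $1-2e^{-w}$.

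*Proof of Lemma 1.* The first sum is at most $\int_0^\infty\min\{1,c_0x^{-1/s}/t\}\,dx=Ct^{-s}$.

For the second, regard $T_m$ as an operator on $\mathcal H_m$, and define $A_m\phi_j=a_{jm}\phi_j$. Then
$$
\langle f_\theta,T_mf_\theta\rangle_{\mathcal H_m}=\|f_\theta\|^2\le\kappa\|\theta\|^2=\kappa\langle f_\theta,A_mf_\theta\rangle_{\mathcal H_m}.
$$
The Löwner–Heinz inequality gives $T_m^q\preceq\kappa^qA_m^q$. Consequently,
$$
\sum_j\theta^*_{jm}\theta_j/a_{jm}=\langle g_m^*,T_m^{q/2}f_\theta\rangle_{\mathcal H_m}\le\kappa^{q/2}r_m\Big(\sum_j\theta_j^2a_{jm}^{q-1}\Big)^{1/2}.
$$
Maximizing over finitely supported $\theta$ proves the claim. ∎

## Appendix B. Proof of Theorem 2

Let $\tau=t$ if $s\le1/2$, and $\tau=1$ otherwise. Put $\lambda=\delta\sqrt{t/\tau}$ and $\xi^2=\tau^{-s}L/n$. The penalty is $C_0\lambda\sum_mp_m(f_m)$, where $p_m(f)=\|f\|_n+\sqrt\tau\|f\|_{\mathcal H_m}$. From $L/n=\delta^3t^{s_0}$ and $\delta\le\sqrt t\le1$ we get $\delta^2\le\lambda\le\delta$ and
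$$
\xi^2=\lambda\delta^2,\qquad\xi\le\lambda,\qquad\lambda\xi^{2/3}\le\delta^2,\qquad t^{-s}L/n\le\delta^2.\tag{3}
$$
For $f\in\mathcal H_m$, define $|f|_m^2=\|f\|^2+\tau\|f\|_{\mathcal H_m}^2$.

*Step 1: the relevant features.* Let $\bar a_j=\sum_{m\in I_0}a_{jm}$ and $S=\{j:\bar a_j\ge t\}$. Let $P$ be the projection onto the features in $S$. It is orthogonal both in $L_2(\Pi)$ and in each $\mathcal H_m$. Lemma 1 gives $|S|\le Cdt^{-s}$.

For $j\notin S$ we have $\sum_{m\in I_0}a_{jm}^{1+q}\le t^{1+q}$. By the Cauchy–Schwarz inequality, $(\theta_j^*)^2\le t^{1+q}\sum_m(\theta^*_{jm})^2/a_{jm}^{1+q}$. Summing over $j$ and using Lemma 1,
$$
\|f^*-Pf^*\|^2\le d\delta^2.\tag{4}
$$
By Markov's inequality, $\|f^*-Pf^*\|_n^2\le d\delta^2/\eta$ with probability at least $1-\eta$.

*Step 2: concentration.* With probability at least $1-C/n$, the following hold for all $m$, all $u_m,h_m\in\mathcal H_m$ and all $v$ in the range of $P$:
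$$
|\langle\varepsilon,u_m\rangle_n|\le C\xi|u_m|_m,\qquad|\langle\varepsilon,v\rangle_n|\le C\sqrt d\,\delta\|v\|,\tag{5}
$$
$$
|\langle u_m,h_m\rangle_n-\langle u_m,h_m\rangle|\le C\xi|u_m|_m|h_m|_m,\tag{6}
$$
$$
\Big\|v+\sum_mu_m\Big\|^2\le2\Big\|v+\sum_mu_m\Big\|_n^2+C\log^3n\,\Big\{d\delta^2\|v\|^2+\xi^2\Big(\sum_m|u_m|_m\Big)^2\Big\}.\tag{7}
$$

To see this, note that the norm $|\cdot|_m$ has the feature map $\psi_m=\big(\sqrt{a_{jm}/(a_{jm}+\tau)}\,\phi_j\big)_j$. It satisfies $\mathrm E\psi_m\psi_m^\top\preceq I$ and, by Lemma 1, $\|\psi_m(x)\|^2\le C\tau^{-s}$. Also $|S|L/n\le Cd\delta^2$ by (3). Thus (5) follows from (T1) and a union bound.

For (6), apply (T2) with $w=CL$ to the $n^{C}$ leading coordinates of $\psi_m$. Since $\tau\ge1/n$, Assumption 4 makes the remaining coordinates have norm at most $n^{-2}$, so they change the second moments by at most $C/n\le C\xi$.

For (7), consider the functions $v+\sum_mu_m$ with $\sqrt{|S|}\|v\|+\tau^{-s/2}\sum_m|u_m|_m\le1$. This class is the convex hull of $M+1$ Hilbert balls whose feature maps are bounded by $C$. Hence $\mathcal R\le C\sqrt{L/n}$ by (T1). Now apply (T3) with $w=\log n$ and use homogeneity.

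We work on the events of Steps 1 and 2. For small $c$ we have $C\xi\le1/2$ in (6), so that
$$
\tfrac12|f|_m^2\le\|f\|_n^2+\tau\|f\|_{\mathcal H_m}^2\le\tfrac32|f|_m^2,\qquad\tfrac12|f|_m\le p_m(f)\le2|f|_m.\tag{8}
$$

*Step 3: the total size of the components.* Put $b_m=|\hat f_m|_m$. Comparing the objective at $(\hat f_m)$ and $(f_m^*)$, and using (5) and (8), we obtain
$$
\tfrac12C_0\lambda\sum_mb_m\le C\xi\sum_m(b_m+|f_m^*|_m)+2C_0\lambda\sum_m|f_m^*|_m .
$$
We have $\xi\le\lambda$ and $\sum_m|f_m^*|_m\le\sqrt2\sum_mr_m\le\sqrt2d$. Fixing $C_0$ large therefore gives $\sum_mb_m\le Cd$.

*Step 4: projection decreases the penalty.* Write $\hat f_m=h_m+u_m$ with $h_m=P\hat f_m$, and suppose $b_m>0$. Orthogonality and (6) give
$$
\|h_m\|_n^2+\|u_m\|_n^2\le\|\hat f_m\|_n^2+C\xi b_m|u_m|_m .
$$
The left side is also at most $\frac32b_m^2$. Using $\sqrt{x^2+y^2}\ge x+y^2/(2\sqrt{x^2+y^2})$ twice, we get
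$$
\|\hat f_m\|_n\ge\|h_m\|_n+\frac{\|u_m\|_n^2}{3b_m}-\sqrt{C\xi b_m|u_m|_m},\qquad
\sqrt\tau\|\hat f_m\|_{\mathcal H_m}\ge\sqrt\tau\|h_m\|_{\mathcal H_m}+\frac{\tau\|u_m\|_{\mathcal H_m}^2}{3b_m}.
$$
Add these, and apply (8) and Young's inequality with exponents $4$ and $4/3$. This yields
$$
p_m(\hat f_m)-p_m(h_m)\ge\frac{|u_m|_m^2}{12b_m}-C\xi^{2/3}b_m.\tag{9}
$$
Put $\Delta=\sum_{m:b_m>0}|u_m|_m^2/b_m$. By Step 3 and the Cauchy–Schwarz inequality, $(\sum_m|u_m|_m)^2\le Cd\Delta$.

*Step 5: comparison.* Let $v=P(\hat f-f^*)=\sum_{j\in S}\vartheta_j\phi_j$. Divide it among the active kernels by setting $v_m=\sum_{j\in S}(a_{jm}/\bar a_j)\vartheta_j\phi_j$ for $m\in I_0$, and $v_m=0$ otherwise. Then $\sum_mv_m=v$ and $\sum_m|v_m|_m^2\le(1+\tau/t)\|v\|^2$. Hence
$$
\lambda\sum_mp_m(v_m)\le C\sqrt d\,\delta\|v\| .
$$

The components $h_m-v_m$ sum to $Pf^*$, and $e:=\hat f-Pf^*=v+\sum_mu_m$. Compare the objective at $(\hat f_m)$ and $(h_m-v_m)$. By (5) and (9),
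$$
\|\hat f-f^*\|_n^2+\frac{C_0\lambda}{12}\Delta\le\|Pf^*-f^*\|_n^2+Cd\lambda\xi^{2/3}+C\xi\sqrt{d\Delta}+C\sqrt d\,\delta\|v\| .
$$
By (3), $C\xi\sqrt{d\Delta}\le C_0\lambda\Delta/24+Cd\delta^2$. Since $\|v\|=\|Pe\|\le\|e\|$, it follows that
$$
\|e\|_n^2+\lambda\Delta\le Cd\delta^2/\eta+C\sqrt d\,\delta\|e\| .
$$
On the other hand, (7) and (3) give
$$
\|e\|^2\le2\|e\|_n^2+Cd\delta^2\log^3n\,(\|e\|^2+\lambda\Delta).
$$
When $d\delta^2\log^3n\le c$, the last two displays imply $\|e\|^2\le Cd\delta^2/\eta$. Together with (4), this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

*Construction.* Put $\omega=\log n$. Let $t$ be the largest power of $1/4$ with $t^{3(1+q)/2+s_0}\le\omega^2/(16n)$. In this appendix, set
$$
\delta=t^{(1+q)/2}/\omega,\qquad Q=t^{-s_0}/(\omega\delta).
$$
Then $t^{1+q}$ has order $(\omega^2/n)^\gamma$. Since $\gamma\ge1/2$,
$$
16n\delta^2\le Q\le Cn\delta^2,\qquad cn^{-\gamma}/\omega\le\delta^2\le C/(\omega\sqrt n).\tag{10}
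$$
Let $\mathcal A$ be the set of powers of $1/4$ in $[t,1/16]$. For $a\in\mathcal A$, put $J_a=\lceil a^{-s_0}\rceil$ and $K_a=\lceil Qa^{s_0}\rceil$, so that $Q\le J_aK_a\le4Q$.

The coordinates of the cube consist of a coordinate $0$ and, for each $a\in\mathcal A$, a pair $H_a$ and $K_a$ sets $P$ of size $J_a$. All these sets are disjoint. In the notation of Section 6, there are three kinds of kernels:

- the *probe* $k_{\{0\},t}$, with true component $\omega\delta\,x_0$;
- for each $a$ and each $j\in H_a$, the *anchor* $k_{\{j\},1/16}$, with true component $x_j/16$;
- for each $a$ and each of its sets $P$, the *decoy* $k_{H_a\cup P,a}$, with true component zero.

For a decoy, $G=H_a\cup P$ satisfies $|G|\le4a^{-s_0}$. Thus $a|G|\le1$ and $a\le4^{1/s}|G|^{-1/s}$, which gives the stated bounds on the kernels. Clearly $r_m\le1$ and $d\le C\omega$. By (10), $M\le D\le C\omega Q\le C\sqrt n$.

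*The event.* Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$, $\zeta=n^{-1}\sum_i\varepsilon_ix_i$ and $\xi_a^2=J_a/n$. Given the inputs, $\zeta\sim N(0,\hat\Sigma/n)$. By (T4), chi-square tail bounds and a union bound, the following hold with probability tending to one, for all $a$ and all decoys $G$ of scale $a$:
$$
\|\hat\Sigma-I\|\le C\delta\sqrt\omega,\qquad|\zeta_0|\le\sqrt{\omega/n},\qquad\|\hat\Sigma_G-I\|+\|\zeta_G\|\le C\xi_a\sqrt\omega,\tag{11}
$$
$$
\sum_{P\text{ of scale }a}\|\zeta_P\|^2\ge K_a\xi_a^2/4.\tag{12}
$$
The rest of the proof is deterministic. Every $o(\cdot)$ is uniform in $a$ and in the regularization parameters. From (10) and $n^{-1}\le\xi_a^2\le C\omega\delta^3$,
$$
\delta^2\sqrt\omega=o(\xi_a),\qquad\xi_a\sqrt\omega=o(\delta).\tag{13}
$$

Fix any parameters and any minimizer. Let $e$ be the coefficient vector of $\hat f-f^*$, and suppose that $\|e\|\le\delta$. By (10), it suffices to derive a contradiction.

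The negative gradient of the squared loss is $z=2(\zeta-\hat\Sigma e)$. By (11) and (13), for every decoy $G$,
$$
\|z-2(\zeta-e)\|=o(\xi_a),\qquad|z_0|\le3\delta,\qquad\|z_G\|\le3\delta.\tag{14}
$$
Put $\Lambda_a=\lambda_1+\lambda_2/\sqrt a$. A kernel $k_{G,a}$ with fitted coefficients $\theta\in\mathbb R^G$ has penalty $\lambda_1\|\hat\Sigma_G^{1/2}\theta\|+\lambda_2\|\theta\|/\sqrt a+\lambda_3\|\theta\|^2/a$, and $z_G$ is a subgradient of this penalty. Therefore
$$
\|z_G\|\le\Lambda_a+2\lambda_3\|\theta\|/a+E_G,\tag{15}
$$
$$
\big\|z_G-(\Lambda_a/\|\theta\|+2\lambda_3/a)\theta\big\|\le E_G\quad\text{if }\theta\ne0,\tag{16}
$$
where $E_G=C\lambda_1\|\hat\Sigma_G-I\|$. Note that $E_G=0$ if $|G|=1$.

*Step 1: the parameters are small.* The fitted coefficient of the probe is at least $(\omega-1)\delta$. So (14) and (16) give
$$
\Lambda_t\le3\delta,\qquad\lambda_3\le2t/\omega.\tag{17}
$$
For decoys of scale $a$, it follows that $E_G\le E_a:=C\delta\xi_a\sqrt\omega$. By (13), $E_a=o(\xi_a)$ and $\delta E_a=o(\xi_a^2)$. We also have $E_G\le0.05\Lambda_a$ for large $n$.

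*Step 2: choice of a scale.* Let $a$ be the smallest element of $\mathcal A$ with $\Lambda_a\le1.1\Lambda_{1/16}$. If $a>t$, then $\Lambda_{a/4}>1.1\lambda_1$. This gives $\lambda_1\le20\lambda_2/\sqrt a$, and hence $\Lambda_a\le63\delta\sqrt{t/a}$ by (17). The last bound also holds if $a=t$. Since $s_0\le1/2$,
$$
K_a\Lambda_a\le C(t/a)^{1/2-s_0}/\omega\le C/\omega.\tag{18}
$$

*Step 3: one decoy is hardly shrunk.* Among the decoys of scale $a$, let $G^\dagger=H_a\cup P^\dagger$ have the coefficient vector $\theta^\dagger$ of largest norm. We claim that
$$
\Lambda_a\le C\|\theta^\dagger\|/\omega.\tag{19}
$$

Suppose first that one anchor in $H_a$ has fitted component zero. The coefficients of the decoys on that coordinate then sum to at least $1/16-\delta\ge1/32$. Thus $\|\theta^\dagger\|\ge1/(32K_a)$, and (18) gives (19).

Otherwise, (16) gives $|z_j|\ge\Lambda_{1/16}$ for both $j\in H_a$. Hence $\|z_{G^\dagger}\|\ge\sqrt2\Lambda_a/1.1\ge1.25\Lambda_a$. By (15), $2\lambda_3\|\theta^\dagger\|/a\ge0.2\Lambda_a$, and (17) gives (19).

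By (16), (17) and (19), there is $\mu\in[0,C/\omega]$ with
$$
\mu\|\theta^\dagger\|=\Lambda_a+2\lambda_3\|\theta^\dagger\|/a,\qquad\|z_{G^\dagger}-\mu\theta^\dagger\|\le E_a.\tag{20}
$$
If $\theta^\dagger=0$, then $\Lambda_a=0$, and (20) holds with $\mu=0$ by (15).

The coordinates in $P^\dagger$ belong to no other kernel, so $\theta^\dagger_{P^\dagger}=e_{P^\dagger}$. Now (14) and (20) give $\|(2+\mu)e_{P^\dagger}-2\zeta_{P^\dagger}\|=o(\xi_a)$. Hence $\|e_{P^\dagger}\|\le C\xi_a\sqrt\omega$, and
$$
\|z_{P^\dagger}\|\le C\xi_a/\sqrt\omega+E_a=o(\xi_a).
$$

*Step 4: all these decoys fit the noise.* Let $G=H_a\cup P$ be any decoy of scale $a$. By (15), the maximality of $\theta^\dagger$ and (20),
$$
\|z_G\|\le\mu\|\theta^\dagger\|+E_a\le\|z_{G^\dagger}\|+2E_a .
$$
Square this inequality and cancel the common term $\|z_{H_a}\|^2$. Using (14),
$$
\|z_P\|^2\le\|z_{P^\dagger}\|^2+12\delta E_a+4E_a^2=o(\xi_a^2).
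$$
By (14) again, $\|e_P-\zeta_P\|=o(\xi_a)$ for all $K_a$ sets $P$. Therefore (12) and (10) give
$$
\|e\|\ge(\tfrac12-o(1))\sqrt{K_a}\,\xi_a\ge(\tfrac12-o(1))\sqrt{Q/n}\ge(2-o(1))\delta .
$$
This contradicts $\|e\|\le\delta$. ∎

## Appendix D. Proof of Theorem 4

The tails of overlapping components can add up coherently, so it is not enough to truncate each component separately. We use a fractional cover instead.

**Lemma 7.** *Under the first condition in (2), there are a set $S$ and weights $\pi_{m,J}\ge0$ such that*
$$
\sum_{m,J}\pi_{m,J}1_{G_{m,J}}\ge1_S,\qquad\sum_{m,J}\pi_{m,J}(J+\ell)\le N,\qquad\|\theta^*_{S^c}\|^2\le CN/n .
$$
*In particular $|S|\le N$. Moreover, $\|\theta^*\|^2\le CN^{1+1/\tilde s}/n$.*

*Proof.* For $m\in I_0$, put $J_m=(nr_m^2)^{\tilde s/(1+\tilde s)}$. Define $w_m(J)=\min\{1,(J_m/J)^{1/\tilde s}\}$ for $J\le N$, and $w_m(J)=0$ for $J>N$. For $m\notin I_0$, put $w_m=0$. Set
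$$
\pi_{m,J}=w_m(J)-w_m(J+1),\qquad S=\Big\{j:\sum_mw_m(\rho_m(j))\ge1\Big\}.
$$
The covering property follows by telescoping. Summation by parts and comparison with an integral give
$$
\sum_{m,J}\pi_{m,J}(J+\ell)=\sum_{m\in I_0}\Big(\sum_Jw_m(J)+\ell w_m(1)\Big)\le\sum_{m\in I_0}\frac{J_m}{1-\tilde s}+d\ell\le N .
$$

Lemma 1 and Assumption 4 imply $\sum_j(\theta^*_{jm})^2\rho_m(j)^{1/\tilde s}\le Cr_m^2$. For $j\notin S$, the numbers $w_m(\rho_m(j))$ sum to less than one, so none of them equals one. By the Cauchy–Schwarz inequality, with $m$ ranging over $I_0$,
$$
\sum_{j\notin S}\Big(\sum_{m:\rho_m(j)\le N}\theta^*_{jm}\Big)^2\le\sum_{j\notin S}\ \sum_{m:\rho_m(j)\le N}\frac{(\theta^*_{jm})^2}{w_m(\rho_m(j))}\le C\sum_mr_m^2J_m^{-1/\tilde s}=\frac Cn\sum_mJ_m\le\frac{CN}n .
$$
The coefficients with $\rho_m(j)>N$ contribute a vector of norm at most $CN^{-1/(2\tilde s)}\sum_mr_m$. Since $(1+\tilde s)/(2\tilde s)\ge1$,
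$$
\sum_mr_m=n^{-1/2}\sum_mJ_m^{(1+\tilde s)/(2\tilde s)}\le n^{-1/2}N^{(1+\tilde s)/(2\tilde s)} .
$$
So that norm is at most $C\sqrt{N/n}$. The last assertion follows from $\|\theta^*\|\le C\sum_mr_m$. ∎

*Proof of Theorem 4.* Put $\theta^\circ=\theta_S^*$ and $b=\|f^*-f_{\theta^\circ}\|$, so that $b^2\le CN/n$. Consider round $k$, with current vector $\theta$, and let $U$ be the set obtained at the end of step 2. Define
$$
e=f^*-f_\theta,\qquad\bar z_j=\langle e,\phi_j\rangle,\qquad\zeta=z-\bar z,\qquad W=\|\zeta_{U\cup S}\|^2 .
$$
Each pair costs more than $\ell$ and at most $2N$. Hence a round picks at most $2d$ pairs, of total cost at most $3N$, and adds at most $2N$ coordinates. This proves the assertion on the number of kernels.

*Step 1: selection.* Let $\varrho$ be the largest ratio $\|z_{G_{m,J}\setminus U}\|^2/(J+\ell)$ for the final $U$. The ratios decrease as $U$ grows, so every pair had ratio at least $\varrho$ when it was picked. By Lemma 7,
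$$
\|z_U\|^2\ge\varrho N\ge\sum_{m,J}\pi_{m,J}\|z_{G_{m,J}\setminus U}\|^2\ge\|z_{S\setminus U}\|^2 .
$$
It follows that $\|\bar z_{U\cup S}\|\le\sqrt2\|\bar z_U\|+3\sqrt W$. Since $\theta^\circ-\theta$ is supported on $U\cup S$,
$$
\|e\|^2=\langle e,f^*-f_{\theta^\circ}\rangle+\langle\bar z,\theta^\circ-\theta\rangle\le b\|e\|+\sqrt\kappa\,\|\bar z_{U\cup S}\|(\|e\|+b).
$$
Treating the cases $\|e\|\le2b$ and $\|e\|>2b$ separately, we obtain $\|e\|^2\le C(\|\bar z_U\|^2+W+b^2)$.

*Step 2: update and thresholding.* Let $\theta'=\theta+z_U/\kappa$ and $e'=f^*-f_{\theta'}$. By Assumption 3 and Step 1,
$$
\|e'\|^2\le\|e\|^2-\frac{\|\bar z_U\|^2-\|\zeta_U\|^2}\kappa\le(1-3\alpha)\|e\|^2+C(W+b^2),
$$
where $\alpha\in(0,1/3)$ depends only on $\kappa$.

Thresholding removes at most $2N$ nonzero entries. If it removes any, at least $(A-1)N$ retained entries lie outside $S$, and each is at least as large in absolute value as every removed entry. The removed vector therefore has squared norm at most $2\|\theta'-\theta^\circ\|^2/(A-1)$. So the error $e''$ after the round satisfies
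$$
\|e''\|\le\|e'\|+\kappa\sqrt{2/(A-1)}\,(\|e'\|+b).
$$
Fix $A\ge1/(\alpha\tilde s)$ so large that this implies
$$
\|e''\|^2\le(1-2\alpha)\|e\|^2+C(W+b^2).\tag{21}
$$

*Step 3: the stochastic term.* Condition on the earlier batches. For small $c$, (2) gives $N\le n$, $n\ge4T$ and
$$
n_k\ge\frac n{8T},\qquad n_k\ge\frac n{4(T-k+1)^2},\qquad\frac{NL}{n_k}\le Cc.\tag{22}
$$
Write $\zeta=\zeta^{(1)}+\zeta^{(2)}$, where $\zeta_j^{(2)}=n_k^{-1}\sum_i\varepsilon_i\phi_j(x_i)$.

Each $\zeta_j^{(1)}$ is a centered average of $e(x_i)\phi_j(x_i)$, and at most $MN$ indices $j$ occur. Symmetrization and Hoeffding's inequality, applied given the inputs, yield $\mathrm E\max_j(\zeta_j^{(1)})^2\le CL\|e\|^2/n_k$. Since $|U\cup S|\le(A+3)N$, this part contributes at most $CNL\|e\|^2/n_k$ to $\mathrm EW$.

The set $S\cup\operatorname{supp}\theta$ is fixed under the conditioning, so $\zeta^{(2)}$ contributes at most $CN/n_k$ there. It remains to treat the picked sets. Let $\Gamma$ be the largest operator norm among the $M$ empirical second-moment matrices of $(\phi_j)_{j\in G_{m,N}}$. By (T2) and (22), $\mathrm E\Gamma\le C$. Given the inputs, (T1) shows that
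$$
n_k\|\zeta^{(2)}_{G_{m,J}}\|^2\le2B^2J+3\Gamma(J+\ell+Z_{m,J}),
$$
where $Z_{m,J}\ge0$ has conditional mean at most $e^{-J-\ell}$. Since $\ell\ge\log(eM/d)$, the sum of these means over all pairs is at most $d\le N$. The picked pairs have total cost at most $3N$, so they contribute at most $CN/n_k$ in expectation. Altogether,
$$
\mathrm EW\le\frac{CN}{n_k}+\frac{CNL}{n_k}\|e\|^2.\tag{23}
$$

*Step 4: summation.* Let $\mathcal E_k$ be the expected squared error after round $k$. For small $c$, (21)–(23) give
$$
\mathcal E_k\le(1-\alpha)\mathcal E_{k-1}+C(T-k+1)^2N/n .
$$
Hence
$$
\mathcal E_T\le(1-\alpha)^T\|f^*\|^2+\frac{CN}n\sum_{i\ge1}i^2(1-\alpha)^{i-1}.
$$
Finally, $(1-\alpha)^T\le n^{-\alpha A}\le N^{-1/\tilde s}$. By Lemma 7, both terms are at most $CN/n$. ∎
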